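# Will Your Repair Hurt Anyone? The Label Cost of Protecting Every Review Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence score serves users who review answers at different costs, and a recalibration that lowers squared risk can make some of them worse off. We ask how many labels are needed to find a monotone repair that is within $\varepsilon$ of the best monotone squared risk and raises no user's review loss by more than $\eta$. Existing threshold-uniform guarantees for isotonic regression use order $\eta^{-2}$ labels. For $\eta=\varepsilon^\gamma$ with any fixed $\gamma>1/2$, we show that the minimax number is of order
$$\varepsilon^{-3/2}+\frac{\log(1/\varepsilon)}{\eta\sqrt\varepsilon}.$$
Isotonic regression with an $L^1$ penalty toward the original score attains this order. At $\eta=\varepsilon$ it also attains the exact minimax constant, $1/16$. We then give the learner a correctness probe that may be wrong. For $1\le\gamma<3/2$, even a perfect probe saves only a constant factor. It saves a polynomial factor both for $\gamma<1$ and for $\gamma>3/2$, where the cost becomes $\tilde\Theta(\eta^{-1/2}\varepsilon^{-5/4})$. Finally, drawing a fresh monotone map for each answer makes the dependence on $\eta$ logarithmic. No result assumes a smooth or monotone calibration curve.

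## 1 Introduction

**A better score can produce worse decisions.** Dey et al. (2026) repair an LLM confidence score by fitting a monotone map to a correctness probe, a method they call PAIC. They adopt the map when held-out labels certify lower squared risk. Their experiments show that lower risk need not improve decisions about which answers to review.

For example, suppose a tenth of the answers have score $0.70$ and are correct half the time. The rest have score $0.71$ and are correct $90\%$ of the time. Adding $0.15$ to both scores lowers squared risk by $0.023$. A user who pays $0.29$ per review and $1$ per accepted error used to review the first group. That user now accepts it and loses $0.021$ more per answer.

**The conflict is statistical.** The ideal isotonic map is optimal among monotone maps at every review cost, so it harms nobody. Harm comes from fitting the map to finitely many labels or to a biased probe. This raises two questions. *How many labels does it take to protect every user, and how many of them can a probe replace?*

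**Our approach.** We charge the repair for moving scores, so that every changed decision carries a margin. For lower bounds, we show that any accurate monotone repair exposes some users to thin slices of answers. A probe lets the learner choose those slices at random and test only that bad slices are rare.

**Contributions.**

1. **A repair that protects all thresholds.** One penalized fit controls harm and risk on the same sample (Theorem 3.1).
2. **The minimax label cost, with and without a probe.** We give matching bounds and a sharp constant. The value of a probe is not monotone in the harm tolerance (Theorems 3.2 and 3.3).
3. **The price of serving one map.** Randomized serving removes the polynomial dependence on $\eta$ (Theorem 3.4).

## 2 Related Work

**Calibration for all thresholds.** Proper losses for binary outcomes are mixtures of threshold losses (Schervish, 1989; Ehm et al., 2016). Isotonic regression solves all the threshold problems at once (Barlow et al., 1972; Jordan et al., 2022), and we use that decomposition throughout. Rossellini et al. (2025) and Gopalan et al. (2025) give distribution-free decision guarantees for isotonic recalibration, with error of order $n^{-1/2}$. We ask for threshold-wise protection only relative to the deployed score, which permits a faster rate.

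**Updates that do no harm.** Benyamine et al. (2026) give a population condition under which a forecast update harms no user. They also give a test of it and approximate certificates. Their goal is the closest to ours; our question is its minimax label cost for monotone repair. Hu et al. (2026) obtain the optimal online trade-off between calibration error and excess loss for Lipschitz proper losses. Review losses are discontinuous in the score.

**Safe policy improvement.** Cho et al. (2024) test threshold policies against a baseline. Bousquet and Zhivotovskiy (2021) and Sawarni et al. (2025) obtain fast rates by rewarding abstention, which creates an artificial margin. The latter replace abstentions by a baseline policy. At a single threshold, our $1/(n\Delta)$ harm bound uses the same mechanism.

**Testing and impossibility.** Our lower bounds hide small perturbations of a regression function, as in Barber (2020). The quadratic test and the second-moment method are standard (Ingster and Suslina, 2003). We are not aware of earlier versions of the rates in Theorems 3.2 and 3.3.

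## 3 Repairing a Score Without Harming Its Users

**Setup.** A score $P$ and an outcome $Y$ have an arbitrary law $Q$ on $[0,1]^2$, and $\nu$ is the law of $P$. Labeling one uniformly chosen answer per prompt gives independent draws from the prompt-weighted law of Dey et al. Let $\mathcal M$ be the nondecreasing maps $[0,1]\to[0,1]$, and put
$$L(h)=\mathbb E(Y-h(P))^2,\qquad \mathcal E(h)=L(h)-\min_{\mathcal M}L.$$
A user with review cost $1-\theta$ accepts an answer when its score is at least $\theta$. That user's loss, and the **harm** of a repair, are
$$R_\theta(h)=1-\theta-\mathbb E\big[(Y-\theta)\mathbf 1\{h(P)\ge\theta\}\big],\qquad H(h)=\sup_{0<\theta<1}\big[R_\theta(h)-R_\theta(\mathrm{id})\big].$$
Call $h$ *safe* if $H(h)\le\eta$ and *accurate* if $\mathcal E(h)\le\varepsilon$.

Fix $\alpha\in(0,1/2)$. A procedure receives $n$ labeled draws, may know $\nu$, may randomize, and returns one map in $\mathcal M$. Let $n_{\rm lab}$ be the least $n$ for which some procedure, under every $Q$, is safe with probability at least $1-\alpha$ and accurate with probability at least $1-\alpha$.

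Asymptotic statements take $\varepsilon\to0$ with $\eta=\varepsilon^\gamma$ and $\gamma>1/2$ fixed. We write $\ell=\log(1/\varepsilon)$. Implied constants may depend on $\alpha$ and $\gamma$.

### 3.1 Charging for changes to the score

Draw a Poisson$(n)$ number of labels, with $n\ge3$, and let $Q_n=n^{-1}\sum_i\delta_{(P_i,Y_i)}$. Appendix A.1 converts between Poisson and fixed budgets. For a finite measure $\mu$ and $0<\Delta\le1$, define
$$\Psi_\mu(h)=\mu\big[(Y-h(P))^2+2\Delta|h(P)-P|\big].$$

**Theorem 3.1 (Penalized isotonic repair).** *There is an absolute constant $C_0$ with the following property. Put $x=C_0\log n/(n\Delta)$, and let $\hat h$ minimize $\Psi_{Q_n}$ over $\mathcal M$. For every $Q$,*
$$\Pr\{H(\hat h)\le x\}\ge1-1/n,\qquad \mathbb E\,\mathcal E(\hat h)\le(\Delta+6n^{-1/3})^2 .$$

Taking $\Delta=n^{-1/3}$ keeps the usual risk rate $n^{-2/3}$ and gives harm $O(n^{-2/3}\log n)$. Unpenalized isotonic regression can do harm of order $n^{-1/2}$. If $P\equiv1/2$ and $Y$ is Bernoulli with mean $1/2+n^{-1/2}$, its fit falls below $1/2$ with constant probability.

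### 3.2 How many labels are necessary

**Theorem 3.2 (Label cost).** *For every $\gamma>1/2$,*
$$n_{\rm lab}\asymp\varepsilon^{-3/2}+\frac{\ell}{\eta\sqrt\varepsilon}.$$
*For $\eta=\varepsilon$,*
$$n_{\rm lab}=\Big(\frac1{16}+o(1)\Big)\varepsilon^{-3/2}\log\frac1\varepsilon .$$
*Penalized isotonic repair attains both bounds without knowing $\nu$.*

**Where the cost comes from.** A monotone map that raises a dense group of scores must begin raising somewhere. A threshold just above that point changes the decision on only a thin slice of answers. A slice of mass $m=\eta/\sqrt\varepsilon$, with correctness $\sqrt\varepsilon$ below the threshold, already causes harm $\eta$. Checking it takes about $1/(m\varepsilon)$ labels. There can be nearly $\varepsilon^{-1/2}$ such groups, which accounts for the logarithm.

### 3.3 What an untrusted probe can replace

Now also give the procedure a fixed probe $g(Z)\in[0,1]$ of the answer's features $Z$. It knows the law $Q_0$ of $(P,g(Z))$, as it would from unlimited unlabeled prompts. The probe's score-conditional bias is $b(P)=\mathbb E[g(Z)-Y\mid P]$.

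We require safety for every population and every probe. We require accuracy only when $|b|\le\varepsilon$ almost surely. Let $n_{\rm probe}$ be the resulting label cost.

**Theorem 3.3 (Label cost with a probe).** *If $1/2<\gamma<3/2$, then $n_{\rm probe}\asymp\ell/(\eta\sqrt\varepsilon)$. If $\gamma\ge3/2$, then*
$$\ell^{-4}\,\eta^{-1/2}\varepsilon^{-5/4}\ \lesssim\ n_{\rm probe}\ \lesssim\ \ell^{5}\,\eta^{-1/2}\varepsilon^{-5/4}.$$
*The lower bounds hold even if accuracy is required only when $g(Z)=\mathbb E[Y\mid Z]$.*

Omitting logarithms, the two theorems compare as follows.

| Tolerance $\eta=\varepsilon^\gamma$ | Labels only | With a probe | Saving |
|---|---|---|---|
| $1/2<\gamma<1$ | $\varepsilon^{-3/2}$ | $\eta^{-1}\varepsilon^{-1/2}$ | polynomial |
| $1\le\gamma<3/2$ | $\eta^{-1}\varepsilon^{-1/2}$ | $\eta^{-1}\varepsilon^{-1/2}$ | at most constant |
| $\gamma>3/2$ | $\eta^{-1}\varepsilon^{-1/2}$ | $\eta^{-1/2}\varepsilon^{-5/4}$ | polynomial |

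**Why the probe helps twice.** At loose tolerances, estimating the map dominates the cost, and the probe does that work. At intermediate tolerances, checking the exposed slices dominates, and the probe cannot vouch for itself.

At strict tolerances the slices are so thin that there are many to choose from. If the repair exposes random slices, it suffices that fewer than a $\sqrt\varepsilon$ fraction of all slices are bad. A quadratic test against the probe verifies this with about $m^{-1/2}\varepsilon^{-3/2}$ labels, too few to check any single slice. The randomness is used only in fitting, and the served map is fixed.

### 3.4 Randomizing at serving time

Suppose instead that each answer is scored by a map drawn independently from a fitted mixture. Both $L$ and $R_\theta$ are then averaged over the mixture.

**Theorem 3.4 (Randomized serving).** *Let $x$ be as in Theorem 3.1, and let $M\ge1$ be an integer. From labels alone one can fit a mixture of $M+1$ monotone maps whose harm is at most $2^{-M}x$ with probability at least $1-1/n$, and whose expected excess risk is $O(\Delta^2+n^{-2/3}+Mx)$.*

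Taking $\Delta\asymp\sqrt\varepsilon$ and $M=\lceil\log_2(1/\eta)\rceil$, we see that $O(\varepsilon^{-3/2}\ell^2)$ labels suffice for every fixed $\gamma$. The polynomial dependence on $\eta$ is therefore the price of serving one order-preserving map.

## 4 Conclusion

Protecting every review threshold to the same precision as squared risk costs only a logarithmic factor more than isotonic regression. Stricter protection costs polynomially more for a single monotone map, even with a perfect probe. These are worst-case theoretical results, and we report no experiments. A logarithmic gap remains in Theorem 3.3 for $\gamma\ge3/2$.

## Appendix A: Theory and proofs

### A.1 Notation and sampling conventions

Fixed and Poisson samples simulate each other after changing $n$ by a factor $1+o(1)$, except with probability $o(1)$. We therefore use Poisson samples throughout. Disjoint score regions then carry independent data.

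Write $P=F^{-1}(U)$, where $F$ is the distribution function of $P$, and $U$ is uniform and independent of $Y$ given $P$. A score interval $J$ is almost surely an interval of $U$ of length $|J|:=\nu(J)$. "All intervals" includes all intervals of $U$, which handles atoms. A procedure that knows $\nu$ can generate $U$. Under $Q_0$, the symbol $Y$ denotes the probe value. Norms are taken under $\nu$.

An *upper set* is $[t,1]$ or $(t,1]$, possibly empty. Upper sets are totally ordered by inclusion. Put $O_\theta=[\theta,1]$ and
$$f_\theta=Y-\theta-\Delta+2\Delta\mathbf 1\{P\ge\theta\},\qquad W^\mu_\theta(A)=\mu[f_\theta(\mathbf 1_A-\mathbf 1_{O_\theta})].$$
Then $|f_\theta|\le2$, and $f_\theta$ decreases in $\theta$. The identities $(y-v)^2=y^2-2\int_0^v(y-\theta)\,d\theta$ and $|v-p|=\int_0^1|\mathbf 1\{v\ge\theta\}-\mathbf 1\{p\ge\theta\}|\,d\theta$ give
$$\Psi_\mu(h)=\Psi_\mu(\mathrm{id})-2\int_0^1W_\theta^\mu(\{h\ge\theta\})\,d\theta. \tag{1}$$
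If $A=\{h\ge\theta\}$, decisions change on the interval $J=A\triangle O_\theta$, and
$$R_\theta(h)-R_\theta(\mathrm{id})=-W^Q_\theta(A)-\Delta|J|. \tag{2}$$
The left side is left-continuous in $\theta$. To bound harm, it suffices to bound it for almost every $\theta$.

### A.2 Threshold decomposition, risk and fluctuations

**Lemma A.1.** *Fix a finite measure $\mu$.*

*(i) $W_\theta$ has a largest maximizer $A_\theta$ among upper sets, with value $\Gamma_\theta\ge0$. Minimizers of $\Psi_\mu$ over $\mathcal M$ exist, and each satisfies $W_\theta(\{h\ge\theta\})=\Gamma_\theta$ for all $\theta$.*

*(ii) For $r\ge0$, call an upper set eligible if it lies between $O_\theta$ and $A_\theta$ and has $W_\theta\ge\Gamma_\theta-r$. Let $A^r_\theta$ be the eligible set nearest to $O_\theta$. These sets decrease in $\theta$. Hence some $h_r\in\mathcal M$ satisfies $\{h_r>\theta\}\subset A_\theta^r\subset\{h_r\ge\theta\}$ for all $\theta$.*

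*Proof.* Every sequence of upper sets has a monotone subsequence, and $W_\theta$ is continuous along monotone sequences. So $A_\theta$ and $A_\theta^r$ exist. Let $\theta<\theta'$.

(i) If $A_{\theta'}\supsetneq A_\theta$, then $f_\theta\ge f_{\theta'}$ has nonnegative integral over the difference. This contradicts the choice of $A_\theta$, so $A_{\theta'}\subset A_\theta$.

Let $h(p)=\sup\{\theta:p\in A_\theta\}$, with $\sup\emptyset=0$. Then $\{h\ge\theta\}=A_\theta$ up to a null set, for all but countably many $\theta$. By (1), $h$ minimizes $\Psi_\mu$, and every minimizer maximizes $W_\theta$ for almost every $\theta$. Left-continuity, applied against each fixed competing set, extends this to all $\theta$.

(ii) Call $\theta$ *up* if $A_\theta\supset O_\theta$, and *down* otherwise.

- If $\theta$ is up and $\theta'$ is down, then $A^r_{\theta'}\subset O_{\theta'}\subset O_\theta\subset A^r_\theta$.
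- If $\theta$ is down and $\theta'$ is up, then $A^r_{\theta'}\subset A_{\theta'}\subset A_\theta\subset A_\theta^r$.
- If both are up, let $B=A_\theta^r$. We are done if $B\supset A_{\theta'}$. Otherwise $O_{\theta'}\subset B\subset A_{\theta'}$ and $\Gamma_{\theta'}-W_{\theta'}(B)\le\mu[f_\theta\mathbf 1_{A_{\theta'}\setminus B}]\le r$. So $B$ is eligible at $\theta'$ and contains $A_{\theta'}^r$.
- If both are down, let $B=A^r_{\theta'}$. We are done if $B\subset A_\theta$. Otherwise $A_\theta\subset B\subset O_\theta$ and $W_\theta(B)-\Gamma_\theta\ge\mu[f_{\theta'}\mathbf 1_{B\setminus A_\theta}]\ge-r$. So $B$ is eligible at $\theta$ and lies in $A^r_\theta$.

Take $h_r(p)=\sup\{\theta:p\in A_\theta^r\}$. ∎

The next lemma extends the PAIC risk bound of Dey et al. to include the penalty. It applies in particular with $Q_0=Q$ and $b=0$.

**Lemma A.2.** *Let $h^*$ minimize $\Psi_{Q_0}$, and put $u(h)=\Psi_{Q_0}(h)-\Psi_{Q_0}(h^*)$. For $h\in\mathcal M$,*
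$$\|h-h^*\|_2^2\le u(h),\qquad \mathcal E(h)\le\big(\Delta+\|b\|_2+\sqrt{u(h)}\big)^2.$$

*Proof.* The first inequality is strong convexity on the convex set $\mathcal M$. The functional $\Psi_{Q_0}-L$ is $2a$-Lipschitz in $L^2$, where $a=\Delta+\|b\|_2$. For any $\tau\in\mathcal M$, therefore,
$$L(h^*)-L(\tau)\le2a\|\tau-h^*\|_2-\|\tau-h^*\|_2^2\le a^2.$$
Also $L(h)-L(h^*)\le u+2a\sqrt u$. Add the two bounds. ∎

**Lemma A.3.** *(i) For fixed $|f|\le2$, a fixed upper set $A_0$, and $0<\rho\le1$,*
$$\mathbb E\sup_A\big\{(Q_n-Q)[f(\mathbf 1_A-\mathbf 1_{A_0})]-\rho|A\triangle A_0|\big\}\le\frac8{n\rho}.$$

*(ii) On an event $\Omega$ of probability at least $1-1/n$, the following holds for all intervals $J$, all $0<\rho\le1$, and all $f=1$ or $f=Y-t$ with $|t|\le2$:*
$$|(Q_n-Q)[f\mathbf 1_J]|\le C\Big(\sqrt{\frac{|J|\log n}n}+\frac{\log n}n\Big)\le\rho|J|+\frac{C_0\log n}{n\rho}.$$

*Proof.* (i) Put $\lambda=\rho/4$. Then $e^{\lambda f}-1-\lambda f\le4\lambda^2=\lambda\rho$. As $A$ moves away from $A_0$ in either direction, the exponential of $\lambda n$ times the braced expression is thus a supermartingale. By Ville's inequality, each one-sided supremum has mean at most $1/(\lambda n)$.

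(ii) Apply Bernstein's inequality to $\mathbf 1_J$ and $Y\mathbf 1_J$ for the $O(n^2)$ intervals with endpoints in $\lceil n\rceil^{-1}\mathbb Z$. Both integrands are nonnegative, so inner and outer approximation cover every other interval. Linearity gives the first inequality, and AM–GM gives the second. ∎

### A.3 Upper bounds from labels

**Proof of Theorem 3.1.** Apply Lemma A.3(ii) with $\rho=\Delta$ in (2). On $\Omega$, every $h\in\mathcal M$ satisfies
$$R_\theta(h)-R_\theta(\mathrm{id})\le x-W_\theta^{Q_n}(\{h\ge\theta\}). \tag{3}$$
Lemma A.1(i) now gives the harm bound.

For risk, let $h$ be any fitted map whose acceptance sets are within $r$ of maximizing $W^{Q_n}_\theta$, for almost every $\theta$. Take $Q_0=Q$ in Lemma A.2. Let $\Xi_\theta$ be the supremum in Lemma A.3(i) for $f_\theta$ and $A_0=\{h^*\ge\theta\}$. By (1),
$$u(h)\le2r+2\rho\|h-h^*\|_1+2\int_0^1\Xi_\theta\,d\theta.$$
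The middle term is at most $2\rho\sqrt u\le u/2+2\rho^2$. With $\rho=n^{-1/3}$ we obtain
$$\mathbb Eu(h)\le4r+36n^{-2/3}. \tag{4}$$
Set $r=0$, and use Lemma A.2 and Jensen's inequality. ∎

**Proof of Theorem 3.4.** Apply Lemma A.1(ii) to $Q_n$. For $0\le j\le M$, give $h_{3jx}$ weight proportional to $2^j$. The risk bound follows from (4) and Lemma A.2.

Work on $\Omega$, and fix $\theta$ outside a countable exceptional set. Components with $3jx\ge\Gamma_\theta$ change no decision. Let $j^*$ be the largest remaining index, if there is one. By (3), component $j^*$ raises the loss by at most $x$, and each earlier component lowers it by at least $2x$.

If $j^*\ge1$, component $j^*-1$ has half the weight of component $j^*$ and cancels its harm. If $j^*=0$, the only harmful component has weight at most $2^{-M}$. ∎

**Upper bounds in Theorem 3.2.** For the order, take $\Delta$ to be a small multiple of $\sqrt\varepsilon$ in Theorem 3.1 and apply Markov's inequality.

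For the constant, let $\eta=\varepsilon$ and $n=\kappa\ell\varepsilon^{-3/2}$ with $\kappa>1/16$. Choose $\delta>0$ with $8\kappa(1-\delta)>1/2$. Put $\Delta=(1-\delta)\sqrt\varepsilon$ and $m=\eta/\Delta$. By (4), $u(\hat h)=o_P(\varepsilon)$, so $\hat h$ is accurate with probability tending to one.

Suppose harm exceeds $\eta$ at a threshold whose acceptance set grows by $J$. Then
$$Q[(Y-\theta)\mathbf 1_J]<-\eta,\qquad Q_n[(Y-\theta-\Delta)\mathbf 1_J]\ge0. \tag{5}$$
On $\Omega$, the fluctuations in Lemma A.3(ii) are $O(\eta\sqrt{|J|/m}+\eta\Delta)$. So (5) forces $|J|\le C'm$ for a constant $C'$.

Consider all pairs $(J,\theta)$ satisfying this length bound and the first inequality of (5). Group them by rounding the endpoints of $J$ to multiples of $m/\ell$ on the $U$ scale, and $\theta$ to a multiple of $1/\ell$. There are $O(\ell^3/m)$ classes. On $\Omega$, both $\Delta|J|$ and $(Q_n-Q)[(Y-\theta-\Delta)\mathbf 1_J]$ vary by $o(\eta)$ within a class.

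In each class, fix a representative whose value $Q[(Y-\theta)\mathbf 1_J]$ is within $\eta/\ell$ of the class supremum. On $\Omega$, (5) implies that some representative has $Q_n[(Y-\theta-\Delta)\mathbf 1_J]\ge-o(\eta)$.

Put $\lambda=8\Delta$. Bound the convex function $y\mapsto e^{\lambda(y-\theta-\Delta)}$ by its chord on $[0,1]$. By Hoeffding's lemma, the chord's value at $\theta$ is at most $e^{\lambda^2/8-\lambda\Delta}=1$. Its slope is $\lambda'=(1+o(1))\lambda$. Hence $e^{\lambda(y-\theta-\Delta)}-1\le\lambda'(y-\theta)$, and each representative satisfies
$$\mathbb E\exp\{\lambda nQ_n[(Y-\theta-\Delta)\mathbf 1_J]\}\le e^{-n\lambda'\eta}.$$
By Markov's inequality, each representative's event has probability at most $\varepsilon^{8\kappa(1-\delta)-o(1)}$. There are $\varepsilon^{-1/2-o(1)}$ representatives, so the total tends to zero. For shrinking acceptance sets, use $1-Y$ and $1-\theta$. ∎

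### A.4 Upper bounds with a probe

Take $\Delta=\sqrt\varepsilon/2$, and apply Lemma A.1 to $\mu=Q_0$ throughout this subsection. Define
$$\beta(J)=(Q-Q_0)[Y\mathbf 1_J],\qquad\hat\beta(J)=(Q_n-Q_0)[Y\mathbf 1_J].$$
Since $Q$ and $Q_0$ share the score law, (2) gives
$$R_\theta(h)-R_\theta(\mathrm{id})\le|\beta(J)|-\Delta|J|-W_\theta(\{h\ge\theta\}). \tag{6}$$
Both procedures below return the identity if a test fails.

**The bound $\ell/(\eta\sqrt\varepsilon)$.** *Test 1* checks that $|\hat\beta(J)|\le\Delta|J|/2+4x$ for all intervals. On $\Omega$ we have $|\hat\beta(J)-\beta(J)|\le\Delta|J|/4+4x$. So on $\Omega$ a probe with $|b|\le\Delta/4$ passes, and any passing probe satisfies
$$|\beta(J)|\le\tfrac34\Delta|J|+8x\quad\text{for all }J. \tag{7}$$
On passing, return a minimizer of $\Psi_{Q_0}$. Its harm is at most $8x$ by (6), which is at most $\eta$ for $n=C\ell/(\eta\sqrt\varepsilon)$. By Lemma A.2, it is accurate whenever $|b|\le\Delta/4$.

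**The bound for $\gamma\ge3/2$.** Take $n=\ell^5/(\varepsilon\sqrt{\eta\Delta})$, which is at least $\ell^5\varepsilon^{-2}$. Call $J$ *violating* if $|\beta(J)|>\eta+\Delta|J|$.

*Step 1: two testable properties.* We certify that

- **(a)** every violating interval has mass $O(\varepsilon/\ell^4)$;
- **(b)** every disjoint family of violating intervals has $\sum|\beta(J)|=O(\varepsilon/\ell)$.

Test 1 certifies (a), because (7) gives $|J|\le32x/\Delta$ for violating $J$.

For (b), use the dyadic lengths $\lambda$ from $1$ down to $\lambda_0\in(\eta/8,\eta/4]$. There are $D=O(\ell)$ of them. Let $E_\lambda=\sum_I\beta(I)^2$, summed over dyadic intervals of length $\lambda$. Split the sample into two independent Poisson halves, and put $\hat E_\lambda=\sum_I\hat\beta_1(I)\hat\beta_2(I)$. This estimate is unbiased, with variance at most $4\lambda/n^2+4\lambda E_\lambda/n$.

*Test 2* checks that $\hat E_\lambda\le2t_\lambda$ for all $\lambda$, where
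$$t_\lambda=\varepsilon(\eta+\Delta\lambda)/\ell^4\ \ge\ 2\ell\sqrt\lambda/n.$$
By Chebyshev's inequality, $|\hat E_\lambda-E_\lambda|\le\frac12\max(E_\lambda,t_\lambda)$ at all scales, except with probability at most $\sum_\lambda(4/\ell^2+8\sqrt\lambda/\ell)=o(1)$. On this event, a probe with $|b|\le\varepsilon$ passes, since $E_\lambda\le\lambda\varepsilon^2\le t_\lambda$. Conversely, any passing probe has $E_\lambda\le4t_\lambda$ for all $\lambda$.

A violating $J$ is a disjoint union of at most $2D$ dyadic intervals and a remainder of mass at most $\eta/2$. The remainder contributes less than $|\beta(J)|/2$. So some dyadic $I\subset J$ has $|\beta(I)|\ge|\beta(J)|/(4D)$, and
$$|\beta(J)|\le\frac{\beta(J)^2}{\eta+\Delta|I|}\le\frac{16D^2\beta(I)^2}{\eta+\Delta|I|}.$$
Summing over disjoint $J$ gives at most $64D^3\varepsilon/\ell^4$, which is (b).

Properties (a) and (b) depend only on $(Q,Q_0)$. If either fails, the tests pass with probability $o(1)$. For safety we may therefore assume both.

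*Step 2: a random map.* Let $\zeta=1/\lceil C_1/\varepsilon\rceil$, with $C_1$ a large constant. Among the grid points $v\in\zeta\mathbb Z\cap(0,1)$ with $\Gamma_v\ge2\zeta$, let $\Theta^+$ be the up points and $\Theta^-$ the down points. Draw $r$ uniformly from $[0,\zeta]$, and put
$$a^-(p)=\max\{v\in\Theta^+:p\in A_v^r\},\qquad a^+(p)=\min\{v\in\Theta^-:p\notin A^r_v\},$$
with default values $0$ and $1$. Both maps are nondecreasing, and $a^-\le h_r\le a^+$. If both tests pass, return
$$h=\max\{a^-,\min(\mathrm{id},a^+)\}.$$

Suppose $\{h\ge\theta\}\ne O_\theta$. If the acceptance set grows, it equals $A_v^r$ for the least $v\in\Theta^+$ with $v\ge\theta$. If it shrinks, it equals $A_v^r$ for the greatest $v\in\Theta^-$ with $v<\theta$. In both cases $O_\theta$ lies between $O_v$ and $A_v^r$ and differs from $A_v^r$, so it is not eligible at $v$. Together with the monotonicity of $f_\theta$ in $\theta$, this gives
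$$r\in S:=\big[\Gamma_v-W_v(A_v^r),\ \Gamma_v-W_v(O_\theta)\big),\qquad W_\theta(\{h\ge\theta\})\ge\operatorname{length}(S)>0. \tag{8}$$

*Step 3: accuracy.* Every grid point $v$ has a set $B_v$ with $\{h>v\}\subset B_v\subset\{h\ge v\}$ and $W_v(B_v)\ge\Gamma_v-2\zeta$. For $v\in\Theta^\pm$, take $A_v^r$; the inclusions follow from the definitions and $a^-\le h_r\le a^+$. For other $v$, take $\{h\ge v\}$, which has $W_v\ge0$ by (8).

For each fixed $(p,y)$, the integrand in (1) has total variation in $\theta$ bounded by an absolute constant. This holds under either convention at $\theta=h(p)$. So replacing the integral by its grid sum costs $O(\zeta)$, both for $h$ and for $h^*$. Thus $u(h)=O(\zeta)$. For large $C_1$, Lemma A.2 gives $\mathcal E(h)\le\varepsilon$ whenever $|b|\le\varepsilon$.

*Step 4: safety.* Fix $v\in\Theta^+$. Call $r$ *bad for $v$* if some threshold $\theta$, assigned to $v$ in Step 2, suffers harm above $\eta$. For each such $r$, choose one such $\theta$. Let $J_r=A_v^r\setminus O_\theta$, and let $S_r$ be the interval in (8). By (6) and (8), $J_r$ is violating and $\operatorname{length}(S_r)<|\beta(J_r)|$.

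The Vitali covering lemma gives a countable disjoint subfamily of the $S_r$ whose total length is at least one fifth of the outer measure of the bad set. The corresponding $J_r$ are also disjoint. Indeed, suppose $S_r$ lies below $S_{r'}$. Then the set $O_\theta$ chosen for $r$ is eligible with slack $r'$. So $J_{r'}\subset A_v^{r'}\subset O_\theta$, which misses $J_r$.

Intervals chosen for different points $v<v'$ of $\Theta^+$ are disjoint too. Let $J=A_v^r\setminus O_\theta$ be chosen for $v$, and $J'$ for $v'$. By (a), both have mass at most $\zeta/4$. Since $|A_v^r\setminus O_v|\ge W_v(A_v^r)\ge\zeta$, the interval $[\theta,v)$ has mass at least $3\zeta/4$. The right endpoint of $J'$ exceeds $v$. If $J'$ met $J$, it would contain $[\theta,v)$, which is impossible.

By (b), the values of $r$ that are bad for some $v\in\Theta^+$ have measure $O(\varepsilon/\ell)$. Reversing the score order gives the same bound for $\Theta^-$. Hence $\Pr\{H(h)>\eta\}=O(\varepsilon/(\ell\zeta))=o(1)$. ∎

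### A.5 Lower bounds

**The populations.** Fix $\delta\in(0,1/2)$, and put
$$\Delta=\sqrt\varepsilon,\quad d=(1+\delta)\Delta,\quad m=\eta/\Delta,\quad w=\lceil\ell\rceil,\quad k=\big\lfloor\ell^{-1}\min(1/\Delta,1/m)\big\rfloor,\quad K=8nmd^2.$$
For $1\le i\le k$, let $v_i=\frac12+2id$, which is $\frac12+o(1)$. Let $P$ be uniform on the union of the *clusters* $C_i=[v_i-\Delta/\ell,v_i)$. Each prompt has one answer, and $Z=P$.

A *site* is a half-open interval of mass $m$ inside a cluster, preceded in that cluster by a mass that is a multiple of $m/w$. Each point lies in at most $w$ sites, and each cluster has at most $N_0=w/(km)$ sites.

Make each site a *trap* independently with probability $\pi$, where $w\pi\to0$. Let $\xi$ be the set of traps and $X$ their union. Outcomes are Bernoulli with mean
$$q_\xi=v_i+d-2d\,\mathbf 1_X\quad\text{on }C_i.$$
The *mixture* is the experiment that draws $\xi$ and then the data. Call $C_i$ *raised* by $h$ if $h\ge v_i$ on a part of $C_i$ of mass at least $m$.

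**Lemma A.4.** *There is $c=c(\delta)>0$ with the following property. If the true mean $q$ satisfies $\|q-q_\emptyset\|_2=o(\Delta)$, then for small $\varepsilon$ every accurate map raises at least $ck$ clusters.*

*Proof.* Since $q_\emptyset$ is monotone, accuracy gives $\|h-q\|_2^2\le\varepsilon+\|q_\emptyset-q\|_2^2$. So $\|h-q_\emptyset\|_2^2\le(1+o(1))\Delta^2$. Each unraised cluster contributes at least $d^2(1/k-m)$ to this, and $km\le1/\ell$. The unraised fraction is therefore at most $(1+\delta)^{-2}+o(1)$. ∎

**Lemma A.5.** *Let $s>0$ be fixed, or let $s=\ell$. Put $y=(1+2s)K+s^{-1}\log(\ell N_0)$, and suppose $\pi ke^{-y}\to\infty$. Consider any procedure whose side information does not depend on $\xi$. Under the mixture, the probability that it is safe and raises at least $ck$ clusters tends to zero.*

*Proof.* *Step 1: each raised cluster exposes a site.* For a raised cluster, let $\phi(\theta)$ be the mass of
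$$J_\theta=\{p\in C_i:p<\theta\le h(p)\}.$$
This mass is zero at the left end of $C_i$ and at least $m$ at $v_i$. It is left-continuous, and $\phi(\theta')\le\phi(\theta)+\nu[\theta,\theta')$ for $\theta'>\theta$. So $\phi(\theta)=m$ at $\theta=\inf\{\theta':\phi(\theta')\ge m\}$.

Since $h$ is monotone, $J_\theta$ is an interval. Rounding its left endpoint down gives a site $T_i$ with $|J_\theta\setminus T_i|\le m/w$.

At this threshold the acceptance set grows. Any newly accepted scores outside $J_\theta$ lie in earlier clusters, where $q_\xi<\theta$, so they only add harm. If $T_i$ is a trap, the harm is therefore at least
$$(d-\Delta/\ell)(m-m/w)-(d+\Delta/\ell)m/w=(1+\delta-o(1))\eta.$$
Let $\mathcal T$ be the set of the sites $T_i$. It is determined by the output, and safety requires $\mathcal T\cap\xi=\emptyset$.

*Step 2: adding one trap.* Let $\Lambda_T$ be the likelihood ratio of the data under $\xi\cup\{T\}$ against $\xi$. A change of measure gives
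$$\Pr\{\mathcal T\cap\xi=\{T\}\}=\frac{\pi}{1-\pi}\,\mathbb E\big[\Lambda_T;\ T\in\mathcal T,\ \mathcal T\cap\xi=\emptyset\big].$$
The events on the left are disjoint. Summing over $T$ yields
$$\pi\,\mathbb E\Big[\sum_{T\in\mathcal T}\Lambda_T;\ \mathcal T\cap\xi=\emptyset\Big]\le1. \tag{9}$$

*Step 3: few likelihood ratios are small.* For a site $T\subset C_i$, let $p_\pm$ be the Bernoulli mass functions with means $v_i\pm d$. Then
$$\log\mathbb E[\Lambda_T^{-s}\mid\xi]=n|T\setminus X|\Big(\sum_{z\in\{0,1\}}p_+(z)^{1+s}p_-(z)^{-s}-1\Big).$$
Since $sd\to0$, Taylor expansion shows that the bracket is $(8+o(1))s(1+s)d^2$. So the right side is eventually at most $s(1+2s)K$. Markov's inequality gives $\Pr\{\Lambda_T<e^{-y}\}\le1/(\ell N_0)$.

With probability $1-o(1)$, fewer than $ck/2$ clusters contain a site with $\Lambda_T<e^{-y}$. If in addition $ck$ clusters are raised, the sum in (9) is at least $cke^{-y}/2$. The probability in the lemma is thus at most $o(1)+2/(c\pi ke^{-y})$. ∎

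Extra labels can be discarded, so it suffices to rule out the budgets specified below. Recall that $K=8(1+\delta)^2n\eta\sqrt\varepsilon$.

**Lower bounds in Theorem 3.2.** Let $\gamma\ge1$ and $\pi=\ell^{-2}$. Then
$$\log k=(\tfrac12+o(1))\ell,\qquad\log N_0=(\gamma-1+o(1))\ell.$$
Also $\mathbb E\|q_\xi-q_\emptyset\|_2^2\le4d^2w\pi=o(\varepsilon)$. By Lemma A.4, a valid procedure is safe and raises $ck$ clusters with probability at least $1-2\alpha-o(1)$.

Lemma A.5 contradicts this for $s=4\gamma$ and $K=\ell/(8+16s)$, because then $y\le(3/8+o(1))\ell$. Hence $n_{\rm lab}\gtrsim\ell/(\eta\sqrt\varepsilon)$.

For $\gamma=1$, take instead $s=\delta$ and $K=(\frac12-\delta)\ell$. Then $y=(\frac12-2\delta^2+o(1))\ell$, and the same contradiction follows. Letting $\delta\downarrow0$ gives the constant $1/16$.

For $\gamma<1$, the dominant term $\varepsilon^{-3/2}$ is the classical isotonic lower bound. We recall the argument, using the hypercube in Dey et al. Take $k'$ equally likely scores with Bernoulli means $\frac14+\frac{j-1/2}{2k'}\pm\frac1{8k'}$ and independent fair signs. For $n\le k'^3$, the coordinates are independent two-point experiments with bounded KL divergence.

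Their posterior error probabilities are independent, with means bounded away from zero. Given the data, the signs are independent. Two applications of Chebyshev's inequality show that any procedure misidentifies a constant fraction of the signs, with probability tending to one. Its excess risk is then at least a constant times $k'^{-2}$. Take $k'$ to be a small multiple of $\varepsilon^{-1/2}$. ∎

**Lower bounds in Theorem 3.3.** Supply the probe $\bar q=\mathbb Eq_\xi$. Let the *reference* population have Bernoulli outcomes with mean $\bar q$, so that the probe is exact there. Since $\|\bar q-q_\emptyset\|_\infty\le2dw\pi=o(\Delta)$, Lemma A.4 applies. Under the reference, a valid procedure raises $ck$ clusters with probability at least $1-\alpha-o(1)$.

We compare the data laws under the mixture and the reference. For an independent copy $\xi'$,
$$1+\chi^2=\mathbb E\exp\Big\{n\int\frac{(q_\xi-\bar q)(q_{\xi'}-\bar q)}{\bar q(1-\bar q)}\,d\nu\Big\}.$$
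Cut the $U$ scale into consecutive tiles of length $m$, the last possibly shorter. Let $V_t$ be the contribution of tile $t$ to the exponent. Then $\mathbb EV_t=0$ and $|V_t|\le3K$. Since $\operatorname{Var}\mathbf 1_X(p)\le w\pi$, Jensen's inequality gives $\mathbb EV_t^2\le9(Kw\pi)^2$.

No site meets two tiles of the same parity, so the $V_t$ of each parity are independent. Apply Cauchy–Schwarz to the two parities, and use $e^z\le1+z+z^2e^{|z|}/2$. This gives
$$\log(1+\chi^2)\le\tfrac12\sum_t\log\mathbb Ee^{2V_t}\le18\,e^{6K}(Kw\pi)^2/m. \tag{10}$$

If the right side tends to zero, the procedure also raises $ck$ clusters under the mixture with probability at least $1-\alpha-o(1)$. It must be safe there with probability at least $1-\alpha-o(1)$, although the probe is now wrong. Since $\alpha<1/2$, this contradicts Lemma A.5 whenever $\pi ke^{-y}\to\infty$. It remains to meet both conditions.

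- **For $1/2<\gamma<3/2$,** there is $\sigma>0$ with $k\sqrt m\ge\varepsilon^{-4\sigma}$. Take $\pi=\varepsilon^{-2\sigma}/k$. Choose a large fixed $s$, and then $K=c'\ell$ with $c'$ small, so that $y\le\sigma\ell$ and $6K\le\sigma\ell$. Then $\pi ke^{-y}\ge\varepsilon^{-\sigma}$, and (10) is $O(\ell^4\varepsilon^{3\sigma})$. Hence $n_{\rm probe}\gtrsim\ell/(\eta\sqrt\varepsilon)$.

- **For $\gamma\ge3/2$,** take $\pi=\ell/k$, $s=\ell$ and $K=k\sqrt m/\ell^3\le\ell^{-4}$. Then $y=O(1)$, so $\pi ke^{-y}\to\infty$, and (10) is $O(\ell^{-2})$. Hence $n_{\rm probe}\gtrsim K/(\eta\sqrt\varepsilon)\asymp\ell^{-4}\eta^{-1/2}\varepsilon^{-5/4}$. ∎
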